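# A Sharp Restricted Isometry Threshold for Gaussian Block Diagonal Matrices with More Than Logarithmically Many Rows per Block

Claude

*Autonomous unpublished manuscript*

**Abstract**—A block diagonal matrix lets each of $J$ sensors take $M$ measurements of its own part of a signal of length $\tilde N$. For independent Gaussian blocks, the known conditions for the Restricted Isometry Property (RIP) carry extra logarithmic factors and unspecified constants. We remove both when the conditioning $\delta$ is fixed, the sparsity $S$ is $o(\tilde N)$, and $M/\log(2J)\to\infty$. In any basis of coherence $\mu$, a total of $(2+o(1))\mu^2S\log(\tilde N/S)/(\delta-\log(1+\delta))$ measurements then suffices. For $\mu=1$ this is the count for a dense Gaussian matrix in a real basis, including the leading constant. If also $S\to\infty$, a converse gives the exact threshold for the Hadamard, Hartley and Fourier bases.

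**Index Terms**—Compressive Sensing, Block Diagonal Matrices, Restricted Isometry Property, Sharp Thresholds

## I. INTRODUCTION

Dense Gaussian matrices are the usual benchmark in compressive sensing (CS), but each of their rows needs access to the entire signal. A sensor network or streaming device often sees only one piece of the signal at a time. This paper asks how many additional measurements that constraint costs.

We use the model of Yap, Eftekhari, Wakin and Rozell [1]. A signal of length $\tilde N=JN$ is cut into $J$ pieces of length $N$ and measured by

$$
\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_J),\qquad \Phi_j=G_j/\sqrt M, \tag{1}
$$

where the $G_j\in\mathbb R^{M\times N}$ are independent standard Gaussian matrices. This is a *Distinct Block Diagonal* (DBD) matrix, with $\tilde M=JM$ rows. The main theorem of [1] gives the RIP in a basis $U$ when

$$
\tilde M\ge C\delta^{-2}\tilde\mu_U^2\,S\log^2S\,\log^4\tilde N,
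$$

where $\tilde\mu_U$ is a coherence parameter. Later work reduced the six logarithms to four.

We prove a bound with one logarithm and the best possible leading constant. It requires that $\tilde N/S$ and $M/\log(2J)$ be large in terms of $\delta$. In this range, and for maximally incoherent bases, the block structure costs no additional measurements to first order.

## II. BACKGROUND AND RELATED WORK

We write $\|\cdot\|$ for the Euclidean norm and $x_B$ for $x$ with its entries outside $B$ set to zero. Complex spaces carry the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. For a unitary $U\in\mathbb C^{\tilde N\times\tilde N}$, let $U_j$ be its $j$th block of $N$ rows, and let $U_D$ stack the blocks $j\in D$. Put

$$
L=\log(\tilde N/S),\qquad \psi(\delta)=\delta-\log(1+\delta).
$$

### A. RIP and Compressive Sensing

**Definition II.1.** A matrix $A$ satisfies RIP-$(S,\delta)$ if $\big|\|Ax\|^2-1\big|\le\delta$ for every complex unit vector $x$ with $\|x\|_0\le S$.

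With suitable parameters, this property guarantees recovery of all sparse vectors by $\ell_1$ minimization [2]. For dense Gaussian matrices, a union bound over supports shows that $(2+o(1))SL/\psi(\delta)$ rows suffice as $\tilde N/S\to\infty$; see Bah and Tanner [3] for such bounds. Dong, Jiang, Pham and Yao [4] proved that this count is the exact threshold for fixed $S$.

### B. Coherence and Universality

The performance of a DBD matrix depends on the basis. In [1] this dependence is measured by

$$
\mu_U=\sqrt{\tilde N}\max_{p,q}|U_{pq}|,\qquad \tilde\mu_U=\min\{\sqrt J,\mu_U\}.
$$

We use a smaller parameter. Let $\|v\|_\diamond=\max_{|\zeta|=1}\|\operatorname{Re}(\zeta v)\|$. This is the spectral norm of the real matrix $[\operatorname{Re}v,\operatorname{Im}v]$, so $\|v\|^2/2\le\|v\|_\diamond^2\le\|v\|^2$.

**Definition II.2.** The basis $U$ is *$\nu$-spread* if $\|U_je_i\|_\diamond^2\le\nu_i/J$ for all $i,j$. Here $\nu_i=\nu$, except on at most $\tilde M/\nu$ *exceptional* columns, where $\nu_i=2\nu$.

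Every basis is $\tilde\mu_U^2$-spread with no exceptional columns, and necessarily $\nu\ge1/4$. The exceptions are allowed in order to cover trigonometric bases.

### C. Related Work

Eftekhari, Yap, Rozell and Wakin [5] used the chaos bound of [6] to obtain the condition $\tilde M\ge C\delta^{-2}\tilde\mu_U^2S\log^2S\log^2\tilde N$. Chun and Adcock [7] replaced $\tilde\mu_U^2$ by $J\max_{i,j}\|U_je_i\|^2$, again with four logarithms. Definition II.2 refines their parameter. Extensions to group sparsity and other entry distributions appear in [8], [9]. These results do not identify a leading constant.

Several ideas in our proof have precedents. Burstein, Iosevich and Krause [10] use one entropy potential to pay for descriptions at many scales in their analysis of subsampled Fourier matrices. Enclosing a support in a small, cheaply described set is in the spirit of the container method [11]. Our union bound with several exponents is modeled on the generalized random energy model [12]. The converse uses Gaussian conditioning as in [13] and an incremental construction in the spirit of [14].

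## III. RIP FOR DBD MATRICES

The main result is proved in Section IV.

**Theorem III.1.** *For all $\delta,\kappa\in(0,1)$ there are $C,c>0$, depending only on $\delta$ and $\kappa$, with the following property. Let $\Phi$ be as in (1), and let $U$ be $\nu$-spread; for example, take $\nu=\tilde\mu_U^2$. Suppose that $\tilde N\ge CS$, $M\ge C\log(2J)$, and*

$$
\tilde M\ \ge\ (2+\kappa)\,\frac{\nu S\log(\tilde N/S)}{\delta-\log(1+\delta)}. \tag{2}
$$

*Then $\Phi U$ satisfies RIP-$(S,\delta)$ with probability at least $1-2\tilde N^{-c}$.*

We do not make the dependence of $C$ on $\delta$ explicit. The following auxiliary estimate is uniform in $\delta$.

**Proposition III.2.** *There is an absolute constant $C_0$ such that, for $\delta\in(0,1)$, $S\le\tilde N$ and $\nu$-spread $U$, the condition*

$$
\tilde M\ge C_0\delta^{-2}\big(\nu S\log(e\tilde N/S)+J\log(2J)\big)
$$

*gives RIP-$(S,\delta)$ for $\Phi U$ with probability at least $1-\tilde N^{-1}$.*

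The assumption on $M$ in Theorem III.1 cannot simply be dropped. In the Sylvester–Hadamard basis with $S=J$, every block supports an $S$-sparse signal. The RIP then requires $J$ independent $\chi_M^2/M$ variables to stay below $1+\delta$. This has vanishing probability when $M=o(\log J)$, although the other hypotheses hold with $M$ and $N$ constant.

When $J$ is so large that this assumption is the binding one, the bounds of [5], [7] can be better than ours. Since $\tilde M\ge J$, for fixed $\delta$ they save at most a factor of order $\log(2J)$. They also allow sub-Gaussian entries.

The next result, proved in Section V, shows that the constant 2 is optimal.

**Theorem III.3.** *Fix $\delta,\kappa\in(0,1)$. Consider real orthogonal matrices $U$ with $J\max_{i,j}\|U_je_i\|^2=o(S)$, and let $\tilde N/S\to\infty$ and $M\to\infty$. If $\tilde M\le(2-\kappa)SL/\psi(\delta)$, the probability that $\Phi U$ satisfies RIP-$(S,\delta)$ tends to zero.*

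**Corollary III.4.** *Fix $\delta,\kappa\in(0,1)$, and let $S$, $\tilde N/S$ and $M/\log(2J)$ tend to infinity. For the bases below, the probability of RIP-$(S,\delta)$ tends to one if $\tilde M\ge(1+\kappa)\tilde M_*$, and to zero if $\tilde M\le(1-\kappa)\tilde M_*$.*

| Basis | $\tilde M_*$ |
|---|---|
| Real Hadamard, or Hartley | $2SL/\psi(\delta)$ |
| Discrete Fourier | $SL/\psi(\delta)$ |
| $I_p\otimes H$, with $H$ real Hadamard, $p$ dividing $J$, and $\log p=o(L)$ | $2pSL/\psi(\delta)$ |

In the last row $\tilde\mu_U^2=p$, so the dependence on coherence in (2) is also attained.

*Proof.* The Hadamard case follows directly from the two theorems. For $I_p\otimes H$, apply Theorem III.1 with $\nu=p$, and apply Theorem III.3 to one copy of $H$.

For the Fourier basis, summing a geometric series gives

$$
2J\|U_je_i\|_\diamond^2\le1+\min\Big\{1,\frac1{N|\sin(2\pi i/\tilde N)|}\Big\}.
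$$

For fixed $\gamma>0$, the right side exceeds $1+\gamma$ on only $O(J/\gamma)$ columns. The basis is therefore $(1+\gamma)/2$-spread for large $M$.

The Hartley basis has entries $\sqrt{2/\tilde N}\cos(2\pi it/\tilde N-\pi/4)$. By the same calculation it is $(1+\gamma)$-spread, and Theorem III.3 applies to it. Each Hartley column combines at most two Fourier columns, so its converse at sparsity $\lfloor S/2\rfloor$ gives the Fourier converse. ∎

## IV. PROOF OF THEOREM III.1

A direct union bound fails because a signal concentrated on one block is distorted with probability at least $e^{-O(M)}$, while there are about $e^{SL}$ supports. We show that concentration on few blocks makes a support correspondingly cheap to describe. We encode a supposed violating vector, starting with its most energetic blocks, and charge its distortion to a single potential.

Throughout, $K=J/\nu$ and $m=KM=\tilde M/\nu$.

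### A. Important Lemmas

We use four standard facts, in which $g$ is a standard Gaussian vector.

**(G1)** A $b$-Lipschitz function of $g$ exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2b^2}$ [15].

**(G2)** For closed $A$, $\mathbb E\exp(\operatorname{dist}(g,A)^2/4)\le1/\mathbb P\{g\in A\}$ [16].

**(G3)** A compact set $T$ has an $\eta$-net of log-cardinality at most $C\eta^{-2}(\mathbb E\sup_{t\in T}\langle g,t\rangle)^2$ (Sudakov's inequality [15]).

**(G4)** Let $X_{p,u}$ and $X'_{p,u}$ be centered Gaussian processes. Suppose that $\mathbb EX_{p,u}X_{p',u'}\ge\mathbb EX'_{p,u}X'_{p',u'}$, with equality when $p=p'$. For deterministic $b_p$, both $\mathbb E\sup_p\sup_u(X_{p,u}+b_p)$ and $\mathbb E\sup_p\inf_u(X_{p,u}+b_p)$ are at most their counterparts for $X'$ (Slepian and Gordon [15], [17]).

We also use summation by parts. If $w_1\ge w_2\ge\dots\ge0$ and $\sum_{h\le k}e_h\le A+kA'$ for every $k$, then

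$$
\sum_kw_k^2e_k\le Aw_1^2+A'\|w\|^2. \tag{3}
$$

For $\ell\in[0,\infty)^{\tilde N}$, put $Z(\ell)=\sum_ie^{-\ell_i}$. A *query* is a sequence of triples $(j_k,w_k,u_k)$ with distinct blocks $j_k$, nonnegative weights satisfying $\|w\|\le1$, and unit vectors $u_k\in\mathbb C^M$.

**Lemma IV.1.** *Fix $\epsilon\in(0,1)$, $\ell$, and vectors $z_j\in\mathbb C^N$ with $\|z_j\|\le2$. For every query one can write $G_{j_k}=H_k+E_k$, where $E_k$ depends only on the first $k$ triples and their blocks, so that*

$$
\mathbb E\exp\Big(\tfrac14\sum_{h\le k}\|E_h\|_F^2\Big)\le(2J)^k. \tag{4}
$$

*Moreover, with $Y_i=\sqrt{J/\nu_i}\,\big(\sum_kw_kU_{j_k}^*H_k^Tu_k\big)_i$, we always have*

$$
\sum_ie^{(1-\epsilon)|Y_i|^2/2-\ell_i}\le\frac{6Z(\ell)}\epsilon,
\qquad
\sum_kw_k\langle u_k,H_kz_{j_k}\rangle\ge-5. \tag{5}
$$

*In particular, whenever $|I|\le S$,*

$$
\sum_{i\in I}\big((1-\epsilon)|Y_i|^2/2-\ell_i\big)_+\le S\log\Big(1+\frac{6Z(\ell)}{\epsilon S}\Big). \tag{6}
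$$

*Proof.* Let $Y^{(k)}$ be the partial sums defining $Y$, and let $\tau_k=\sum_{h\le k}w_h^2$. With an auxiliary variable $b\sim N(0,\frac{1-\epsilon}\epsilon I_2)$ in $\mathbb C$, define

$$
W_k=\frac1{Z(\ell)}\sum_ie^{-\ell_i}\,\mathbb E_be^{\langle b,Y_i^{(k)}\rangle-\tau_k|b|^2/2}
+\exp\Big(-\tfrac12\sum_{h\le k}w_h\langle u_h,H_hz_{j_h}\rangle-\tfrac{\tau_k}2\Big).
$$

For a standard Gaussian matrix $H$, the variance of $\langle u,Hv\rangle$ is at most $\|u\|^2\|v\|_\diamond^2$. Hence a fresh Gaussian $H_k$ would give $\mathbb E_{H_k}W_k\le W_{k-1}$. By Markov's inequality, the closed convex set $\{H_k:W_k\le(1+1/J)W_{k-1}\}$ has Gaussian measure at least $1/(J+1)$. Choose $H_k$ to be its nearest point to $G_{j_k}$. Iterating (G2) proves (4).

Since $W_0=2$, all $W_k$ are at most $2e$. Now (5) follows from $\tau_k\le1$ and $\mathbb E_be^{\langle b,y\rangle-|b|^2/2}=\epsilon e^{(1-\epsilon)|y|^2/2}$. For (6), use Jensen's inequality, $e^{s_+}\le1+e^s$, and the monotonicity of $s\mapsto s\log(1+A/s)$. ∎

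For a set $B$ of coordinates and $\sigma\ge0$, let

$$
T(B,\sigma)=\{x:\ \|x\|\le1,\ \|x\|_0\le S,\ \|x_{B^c}\|^2\|x_{B^c}\|_0\le\sigma^2S\}.
$$

**Lemma IV.2.** *With an absolute constant $C$,*

$$
\mathbb E\sup_{x\in T(B,\sigma)}\Big(\sum_j(\|\Phi_jU_jx\|-\|U_jx\|)^2\Big)^{1/2}
\le C\sqrt{\frac{\sigma^2SL+S\log(e+|B|/S)}m}+C\sqrt{\frac{\log(2J)}M}.
$$

*Proof.* The set $T(B,\sigma)$ is invariant under phase rotation. By the triangle inequality, it suffices to treat the real vectors $v_j=\operatorname{Re}U_jx$.

Take $p=(x,w)$, with $w\ge0$ and $\|w\|\le1$, and real unit vectors $u_j$. Using independent standard Gaussian scalars $\gamma_j$ and vectors $h_j,g_j$, put

$$
X=\sum_jw_j\big(\langle u_j,G_jv_j\rangle+\gamma_j\|v_j\|\big),\qquad
X'=\sum_jw_j\big(\langle h_j,v_j\rangle+\langle g_j,u_j\rangle\|v_j\|\big).
$$

The difference of their covariances is

$$
\sum_jw_jw_j'(1-\langle u_j,u_j'\rangle)(\|v_j\|\|v_j'\|-\langle v_j,v_j'\rangle),
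$$

so (G4) applies. Removing the $\gamma_j$ by Jensen's inequality gives, for either sign,

$$
\mathbb E\sup_{x,w}\pm\sum_jw_j(\|G_jv_j\|-\sqrt M\|v_j\|)
\le\mathbb E\sup_{x,w}\sum_jw_j\langle h_j,v_j\rangle+\mathbb E\max_j\big|\|g_j\|-\sqrt M\big|.
$$

The last term is $O(\sqrt{\log(2J)})$. In the other term, at the cost of a factor 2, restrict the weights to multiples of $1/(2J)$. List the nonzero weights in decreasing order. Apply Lemma IV.1 to the one-row matrices $h_j^T$, with $u_k=1$, $\epsilon=1/2$, $z_j=0$ and $\ell=L\mathbf 1_{B^c}$. By (6), the matrices $H_k$ contribute at most

$$
\sqrt{2/K}\sum_i|Y_i||x_i|\le C\sqrt{\big(\sigma^2SL+S\log(e+|B|/S)\big)/K}.
$$

There are at most $(2J^2)^k$ queries of length $k$. Let $\Xi$ be the sum, over all lengths and queries, of $(8J^3)^{-k}\exp(\frac14\sum_{h\le k}\|E_h\|^2)$. Then $\mathbb E\Xi\le1$, and every query satisfies $\sum_{h\le k}\|E_h\|^2\le4k(\log(8J^3)+\Xi)$. By (3) and Cauchy–Schwarz, the matrices $E_k$ contribute at most $2\sqrt{\log(8J^3)+\Xi}$. Take expectations and divide by $\sqrt M$. ∎

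*Proof of Proposition III.2.* For large $C_0$, Lemma IV.2 with $B=\emptyset$ and $\sigma=1$ bounds the expected supremum of $|\|\Phi Ux\|-1|$ over sparse unit vectors by $\delta/6$. For such vectors $\|U_jx\|^2\le\min\{1,4S/K\}$. Thus $\|\Phi Ux\|$, as a function of $(G_j)$, has squared Lipschitz constant at most

$$
\min\{1/M,\ 4S/m\}. \tag{7}
$$

By (G1), the RIP fails with probability at most $\exp(-\delta^2\max\{M,m/(4S)\}/72)$. The hypothesis gives $\delta^2m/S\ge C_0L$, $\delta^2M\ge C_0\log(2J)$ and $S\le4J\delta^2M$. For large $C_0$, the failure probability is therefore at most $e^{-L-\log S}=\tilde N^{-1}$. ∎

### B. Encoding a Violating Vector

We first prove Theorem III.1 with success probability $1/2$. If that statement were false, there would be a sequence of counterexamples satisfying (2), with $L\to\infty$ and $M/\log(2J)\to\infty$. By Proposition III.2, along this sequence

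$$
SL\le m=O(SL).
$$

Fix $\epsilon$ small in terms of $\delta,\kappa$, and then $\eta$ small in terms of $\epsilon$. Constants in $O(\cdot)$ depend only on $\delta$. Those in $O_\epsilon(\cdot)$ may also depend on $\epsilon$, and those in $O_\eta(\cdot)$ on both $\epsilon$ and $\eta$. Limits are taken with these parameters fixed.

When the RIP fails, choose a unit vector $x$ with support $I$, $|I|\le S$, a sign, and numbers $t_j\ge0$ such that

$$
\sum_jt_j^2=1\pm\delta,\qquad \pm(\|\Phi_jU_jx\|-t_j)\ge0\quad\text{for all }j.
$$

Set

$$
\theta=\frac{\pm\delta}{1\pm\delta},\qquad f(a)=\frac\theta{1-\theta a}.
$$

On $[0,3/2]$, the function $f$ is increasing, bounded and Lipschitz. Also $\int_0^1f=\log(1\pm\delta)$. Maximizing a concave quadratic in $d$ shows that

$$
\theta(p+d)^2\le f(a)p^2+d^2/a\qquad(p,d\in\mathbb R,\ 0<a\le3/2). \tag{8}
$$

**Groups.** Give block $j$ the weight $\omega_j=\max\{t_j^2,\|U_jx\|^2\}$, and rank the blocks by decreasing weight. The total weight is at most 3, so the block of rank $k$ has weight at most $3/k$.

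Put $\Lambda=\exp(\epsilon^{-5})$ and $\Gamma=\Lambda/\epsilon^4$. Divide the ranks into cells $[\Gamma^p,\Gamma^{p+1})$, $p\ge0$. Delete the cells in one residue class modulo $\lceil1/\epsilon\rceil$, chosen to have total weight at most $3\epsilon$.

Each remaining run of cells with weight above $\epsilon$ is a *heavy group*. Greedily merge the other consecutive runs into *light groups* of weight at most $2\epsilon$. This gives $O(1/\epsilon)$ groups. Write $k_-$ and $k_+$ for the smallest and largest ranks in a group. The next group starts at rank at least $\Gamma k_+$, and a heavy group has $k_+=O_\epsilon(k_-)$.

**Messages and tests.** An encoder, who knows $x$ and all the blocks, writes a finite sequence of positive integers. The integer $p$ costs $(1+\epsilon)\log p+\log(4/\epsilon)$. The length $\mathrm{len}$ of a message is $\sqrt M$ plus its total cost. Summing over nonempty messages gives $\sum e^{-\mathrm{len}}\le e^{-\sqrt M}$.

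A decoder reads the message as a list of instructions. It knows $U$ and a supply of independent *codebooks*. Each codebook is an infinite sequence of independent standard Gaussian vectors in $\mathbb C^{\tilde N}=\mathbb R^{2\tilde N}$. The decoder sees $G_j$ only after a query names block $j$, at which point the block is *opened*. For a fixed message, the unopened blocks are independent of everything the decoder has computed.

Certain final instructions will attach to a message a *test*: a random variable $W\ge0$ with $\mathbb EW\le1$. Set $W=0$ otherwise, and whenever the instructions cannot be executed. By Markov's inequality, with probability $1-o(1)$,

$$
\log W\le\mathrm{len}\quad\text{for every message}. \tag{9}
$$

We work on this event.

**The potential.** The decoder maintains a table $\ell\in[0,L]^{\tilde N}$. Initially $\ell_i=0$ on exceptional columns and $\ell_i=L$ elsewhere. Define

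$$
B=\{i:\ell_i=0\},\qquad a=\|x_{B^c}\|^2,\qquad \Psi=\frac2m\sum_{i\in I}\ell_i.
$$

Initially $\Psi\le2SL/m\le1$ and $Z(\ell)\le2m$. The table only decreases. We write $\Delta\Psi$ and $\Delta a$ for decreases during the portion of the procedure under discussion.

There will be $O_\eta(1)$ updates of the table, each replacing $Z$ by at most $O_\eta(Z+m)$. Consequently, at all times,

$$
|B|\le Z=O_\eta(m),\qquad S\log(e+Z/S)=o(m). \tag{10}
$$

**The stage estimate.** We process the groups in order of rank, one per stage. For a group $D$, let $q_-$ be the energy of $Ux$ in the earlier groups, and let $q_+=q_-+\|U_Dx\|^2$. We will prove

$$
\theta\sum_{j\in D}t_j^2\le\int_{q_-}^{q_+}\big(f(1-q)+O(\epsilon)\big)\,dq+(1+O(\epsilon))\Delta\Psi+O(\sqrt\epsilon\,\sigma_D+\epsilon^2), \tag{11}
$$

where $\sigma_D\ge0$ and $\sum_D\sigma_D\le2$. Each stage will end with

$$
\mathrm{len}\le\Lambda k_+M,\qquad \|U_Dx_{I'}\|\le2\epsilon^2\quad\text{for all }I'\subset I\setminus B. \tag{12}
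$$

The second property persists as $B$ grows. By induction, every stage therefore starts with

$$
\mathrm{len}\le\epsilon^4k_-M,\qquad a\le1-q_-+O(\epsilon). \tag{13}
$$

Indeed, the first inequality follows from the gaps between groups. For the second, $Ux_{B^c}$ has energy $O(\epsilon^3)$ in the earlier groups, so $\sqrt{q_-}\le\|x_B\|+O(\epsilon^{3/2})$.

### C. Three Operations

Call the table *$\lambda$-flat on $D$* if

$$
\sum_{j\in D}\big(\|U_jx_{I'}\|_\diamond^2-\|x_{I'}\|^2/\lambda\big)_+\le\eta
\quad\text{for all }I'\subset I\setminus B.
$$

Flatness persists as $B$ grows. When $\lambda\ge k_+/\epsilon^4$, it implies the second part of (12).

**Lemma IV.3 (Flattening).** *Suppose $k_+=O_\epsilon(\lambda)$. With probability $1-o(1)$ over fresh codebooks, the encoder can make the table $\lambda$-flat on $D$ in $O_\eta(1)$ updates, without opening blocks. The cost is at most*

$$
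\tfrac12\lambda M\big((1+O(\epsilon))\Delta\Psi+O(\eta^2)\big).
$$

*Proof.* Suppose $x'=x_{I'}$ violates flatness, and let $D'$ index the positive summands. From a fixed grid of $O(1/\eta)$ phases, choose $\zeta_j$ with

$$
\|\operatorname{Re}(\zeta_jU_jx')\|^2\ge\|U_jx'\|_\diamond^2-\tfrac\eta4\|U_jx'\|^2.
$$

Sending $D'$, these phases and the level $\lambda$ costs $o(\lambda M)$; the levels used below are specified by a rank and a round number. The map

$$
Py=\sum_{j\in D'}U_j^*\bar\zeta_j\operatorname{Re}(\zeta_jU_jy)
$$

is a real-linear orthogonal projection. Put

$$
\rho=\|Px'\|^2,\qquad v=\frac{|D'|+\eta\lambda/4}K,\qquad\beta^2=\eta^3\lambda M.
$$

The violation gives

$$
vK\|x'\|^2/\lambda\le\rho-\eta/2. \tag{14}
$$

A codeword $\xi$ defines $Y=P\xi$ and the update $\ell_i'=(\ell_i-(1-\epsilon)|Y_i|^2/(2v))_+$. If $\xi$ had the shifted law $N(\beta Px',\mathrm{Id})$, the following would hold together with probability at least $1/2$:

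$$
|\langle Y,x'\rangle-\beta\rho|\le3,\qquad \|Y_{I'}\|\le2\beta,\qquad Z(\ell')=O_\epsilon(Z(\ell)+m). \tag{15}
$$

The first bound uses $\rho\le1$. For the other two, note that $Y_i$ has covariance at most $vI_2$ when $i\notin B$. The second bound then follows from $vS=o(\beta^2)$.

For the third, at most $\beta^2/v\le m$ coordinates have $|\mathbb EY_i|^2>v$. These coordinates, and those in $B$, contribute at most 1 each to $Z(\ell')$. Every other coordinate satisfies $\mathbb Ee^{(1-\epsilon)|Y_i|^2/(2v)}=O_\epsilon(1)$. Markov's inequality gives the claim.

On the event (15), the density of the shifted law relative to the standard one is at most $e^{\beta^2\rho/2+3\beta}$. Hence, with probability $1-o(1)$, one of the first $e^{\beta^2\rho/2+4\beta}$ words of a fresh codebook satisfies (15). Send its index. The whole step costs at most $(1+\epsilon)\beta^2\rho/2+o(\beta^2)$.

Let $I''\subset I'$ be the coordinates that enter $B$, and put $b=\beta K/\lambda$. On $I'\setminus I''$ use

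$$
|Y_i|^2/(2v)\ge b\langle Y_i,x_i\rangle-vb^2|x_i|^2/2.
$$

Summing, and applying (14), (15) and $\|x_{I''}\|^2\le\Delta a$, gives

$$
\frac{\lambda M\,\Delta\Psi}{2(1-\epsilon)}\ge\beta^2\Big(\frac\rho2+\frac\eta4-2\sqrt{\Delta a}-o(1)\Big).
$$

Since $2\sqrt{\Delta a}\le\eta/8+8\Delta a/\eta$, every step satisfies

$$
\frac{\text{cost}}{1+\epsilon}+\frac{\eta\beta^2}{10}\le\frac{\lambda M\,\Delta\Psi}{2(1-\epsilon)}+\frac{8\beta^2}\eta\Delta a.
$$

Both $\Psi$ and $a$ can decrease by at most 1 in total. The procedure therefore ends after $O(\eta^{-4})$ steps, and summation gives the cost bound. ∎

In the next operation, the decoder knows $D$ and holds subspaces $F_j\subset\mathbb R^N$, $j\in D$, of dimension $O_\eta(1)$. Let $\Pi$ be the orthogonal projection onto $\bigoplus_j(F_j+\mathrm iF_j)$.

**Lemma IV.4 (Separation).** *At cost $o(k_+M)$, without opening blocks, the encoder can add $O_\eta(1)$ dimensions to each $F_j$ and $O_\eta(S)$ coordinates to $B$ so that*

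$$
\|(\mathrm{Id}-\Pi)U_Dx_B\|\le\eta,\qquad\|\Pi U_Dx_{B^c}\|\le\eta. \tag{16}
$$

*Proof.* Consider the image under $U_D$ of the $S$-sparse vectors in the unit ball supported in $B$. Every column satisfies $\|U_De_i\|^2\le4k_+/K$. Gaussian coordinate tails therefore bound the squared Gaussian width of this image by $O(k_+S\log(e+|B|/S)/K)$. By (10), this is $o(k_+M)$.

By (G3), the encoder can send an $\eta$-approximation to $U_Dx_B$ at cost $o(k_+M)$. Add the real and imaginary parts of its blocks to the $F_j$. The first inequality in (16) now holds.

If the second fails, send a vector $\phi$ from a $1/2$-net of the unit sphere in the range of $\Pi$ such that $\langle\phi,U_Dx_{B^c}\rangle\ge\eta/2$. This costs $O_\eta(k_+)$. Set $\ell_i=0$ wherever $|(U_D^*\phi)_i|\ge\eta/(4\sqrt S)$.

There are at most $16S/\eta^2$ such coordinates. The others contribute at most $\eta/4$ to the inner product, so $a$ decreases by at least $\eta^2/16$. Repeating both steps gives (16) after $O(\eta^{-2})$ passes. ∎

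**Querying.** The third operation takes as input:

- a restriction $x^\circ$ of $x$;
- vectors $z_j$, $j\in D$, known to the decoder, with $\|z_j\|\le2$;
- caps $\bar t_j\ge t_j$.

Define

$$
R_j=U_jx^\circ-z_j,\qquad p_j=\min\{\bar t_j,\|\Phi_j(U_jx-R_j)\|\},\qquad d_j=(\pm(t_j-p_j))_+.
$$

For either sign, $d_j\le\min\{\bar t_j,\|\Phi_jR_j\|\}$.

If $\|d\|<\epsilon^2$, send nothing. Otherwise, round $d_j/\|d\|$ down to a multiple $w_j$ of $\epsilon/J$. Choose $u_j$ from a fixed $\epsilon$-net of the unit sphere so that $\langle u_j,\Phi_jR_j\rangle\ge(1-\epsilon)\|\Phi_jR_j\|$. Send the triples $(j,w_j,u_j)$ in order of decreasing $w_j$. Each costs $O(M\log(1/\epsilon))$.

The decoder applies Lemma IV.1 and sets $\ell_i'=(\ell_i-(1-\epsilon)|Y_i|^2/2)_+$. By (5), this multiplies $Z$ by at most $6/\epsilon$.

To the message ending with the $k$th triple, attach the test $(2J)^{-k}\exp(\frac14\sum_{h\le k}\|E_h\|_F^2)$. If $\mathrm{len}^\circ$ is the length before the query, (9) gives

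$$
\sum_{h\le k}\|E_h\|_F^2\le4\,\mathrm{len}^\circ+O(kM\log(1/\epsilon))\quad\text{for every }k. \tag{17}
$$

Indexing the corrections by their blocks, put $\mathcal E=M^{-1/2}\sum_jw_j\|E_j\|_F\|R_j\|$.

**Lemma IV.5.** *Suppose that nothing is sent, or that $\mathcal E=O(\epsilon^{3/2})$. Let $a$ be its value before the query, and let $a+\epsilon\le\hat a\le3/2$. Then*

$$
\theta\sum_{j\in D}t_j^2\le f(\hat a)\sum_{j\in D}p_j^2+(1+O(\epsilon))\Delta\Psi+O(\epsilon^2).
$$

*Proof.* Suppose the query is sent. Write $(1-\epsilon)|Y_i|^2/2$ as $\ell_i-\ell_i'$ plus a nonnegative excess. The first term vanishes on $B$, which contains the exceptional columns. By (6) and (10), the excesses sum to $o(m)$ over $I$. Thus (5) and Cauchy–Schwarz give

$$
(1-\epsilon)^2\|d\|\le\sum_jw_j\langle u_j,\Phi_jR_j\rangle
\le\sqrt{\frac{a\,\Delta\Psi}{1-\epsilon}}+o(1)+\mathcal E.
$$

Another use of Cauchy–Schwarz yields

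$$
\|d\|^2/(a+\epsilon)\le(1+O(\epsilon))\Delta\Psi+O(\epsilon^2).
$$

This also holds when nothing is sent. Finally, $\theta t_j^2\le\theta(p_j\pm d_j)^2$, and (8) applies. ∎

### D. Light Groups

Start a light stage with the table $\ell$ and its zero set $B$. The encoder privately runs Lemma IV.3 with $\lambda=k_+/\epsilon^4$, obtaining $\ell^\sharp$ and $B^\sharp$. It withholds these instructions for now.

Let $\sigma_D$ be the least nonnegative multiple of $\eta$ with $x_{B^\sharp}\in T(B,\sigma_D)$. With $I_D=I\cap(B^\sharp\setminus B)$, we have

$$
\sigma_D\le\|x_{I_D}\|\sqrt{|I_D|/S}+\eta.
$$

The sets $I_D$ from different stages are disjoint, so $\sum_D\sigma_D\le2$ by Cauchy–Schwarz.

Send $\sigma_D$ and $k_-$, at cost $o(M)$. For this message define

$$
V=\sup\sum_{j\text{ unopened}}w_j\big|\|\Phi_jU_jx'\|-\|U_jx'\|\big|,
$$

where the supremum is over $x'\in T(B,\sigma_D)$ and $w\ge0$ with $\|w\|^2\le2\epsilon$ and $w_j^2\le3/k_-$.

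Condition on the decoder's data. Lemma IV.2 and (10) give $\mathbb EV=O(\sqrt\epsilon\,\sigma_D)+o(1)$. The squared Lipschitz constant of $V$ is at most $3/(k_-M)$. By (G1),

$$
\tfrac12\exp\big(k_-M(V-\mathbb EV)_+^2/12\big)
$$

is a test. Therefore (9) and (13) give $V=O(\sqrt\epsilon\,\sigma_D+\epsilon^2)$.

Now query with $x^\circ=x-x_{B^\sharp}$, $z_j=0$ and $\bar t_j=\sqrt{\omega_j}$. Flatness gives $\|R\|\le2\epsilon^2$. Using the weights $\sqrt{\omega_j}$ in the definition of $V$, we obtain

$$
\Big|\sum_{j\in D}p_j^2-\|U_Dx\|^2\Big|
\le2\sum_{j\in D}\sqrt{\omega_j}\,\big|\|\Phi_jU_jx_{B^\sharp}\|-\|U_jx\|\big|
=O(\sqrt\epsilon\,\sigma_D+\epsilon^2). \tag{18}
$$

If the query is sent, its weights satisfy $w_j^2\le3/(\epsilon^4k_-)$, while $\mathrm{len}^\circ\le2\epsilon^4k_-M$. Equations (3) and (17) give $\sum_jw_j^2\|E_j\|_F^2=O(M\log(1/\epsilon))$. Hence $\mathcal E=O(\epsilon^2\sqrt{\log(1/\epsilon)})$.

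Apply Lemma IV.5 with $\hat a=a+\epsilon$. By (13) and $q_+-q_-\le2\epsilon$, we have $f(\hat a)\le f(1-q)+O(\epsilon)$ throughout $[q_-,q_+]$. Together with (18), this proves (11).

Finally, send the withheld instructions, at cost $O(k_+M/\epsilon^4)$. The decoder applies them to the table from the start of the stage and recovers $\ell^\sharp$. It keeps the coordinatewise minimum of $\ell^\sharp$ and its current table. The new $Z$ is at most the sum of the two old values, $\Delta\Psi$ can only increase, and (12) holds.

### E. Heavy Groups

For a heavy group put $\sigma_D=0$. Send the list $D$, at cost $o(k_-M)$, and start with $F_j=\{0\}$. Let

$$
\lambda_r=\epsilon k_-(1+\epsilon)^r\qquad(r\ge-1).
$$

**The rounds.** In round $r=0,1,\dots$, apply Lemma IV.3 at level $\lambda_r$, followed by Lemma IV.4. Denote the resulting data by $B_r,a_r,\Pi_r$. Send $\hat a_r=\epsilon+\eta\lceil a_r/\eta\rceil$. Set $\hat a_{-1}=\hat a_0+3\epsilon$ and $\Pi_{-1}=0$.

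Let $\mathcal K_r$ consist of the vectors $z$ in the range of $\Pi_r-\Pi_{r-1}$ such that

$$
\|z\|\le1,\qquad\|z_j\|_\diamond^2\le(\hat a_{r-1}-\hat a_r)/\lambda_{r-1}\quad(j\in D). \tag{19}
$$

We claim that $y^r=(\Pi_r-\Pi_{r-1})U_Dx$ lies within $O_\epsilon(\sqrt\eta)$ of $\mathcal K_r$.

For $r=0$ it belongs to $\mathcal K_0$, because $\|y_j^0\|^2\le3/k_-$. For $r\ge1$, (16) places it within $4\eta$ of $U_Dx_{B_r\setminus B_{r-1}}$. Apply the flatness obtained in round $r-1$ to this vector. Its squared block norms exceed the bound in (19) by at most $\eta+|D|\eta/\lambda_{r-1}=O_\epsilon(\eta)$ in total. Shrinking each block of $y^r$ to meet (19) proves the claim.

Finish the round by sending a point $z^r$ of an $\eta$-net of $\mathcal K_r$ with $\|z^r-y^r\|=O_\epsilon(\sqrt\eta)$. This costs $O_\eta(k_+)$.

**Stopping.** Let $\mathrm{len}_r$ be the total length after round $r$, and put $\mathrm{len}_{-1}=0$. There are $O_\epsilon(1)$ rounds with $\lambda_r\le\Lambda k_+$. For these rounds, the two lemmas and (13) give

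$$
\sum_{h\le r}\frac{2(\mathrm{len}_h-\mathrm{len}_{h-1})}{\lambda_{h-1}M}
\le(1+O(\epsilon))\Delta\Psi+O(\epsilon^3). \tag{20}
$$

Summing a geometric series shows that $\sum_{h\le r}\mathrm{len}_h/(\lambda_hM)=O(1/\epsilon)$. Thus only $O(\epsilon^{-5})$ of these rounds have $\mathrm{len}_r>\epsilon^4\lambda_rM$.

Stop at the first round $r_*$ for which

$$
\lambda_{r_*}\ge k_+/\epsilon^4,\qquad\mathrm{len}_{r_*}\le\epsilon^4\lambda_{r_*}M. \tag{21}
$$

It occurs with $\lambda_{r_*}\le k_+\exp(O(\epsilon^{-4}))\le\Lambda k_+$.

**The described part.** Put $\bar z^r=\sum_{h\le r}z^h$, with $\bar z^{-1}=0$. Let $\bar f_r$ be the average of $f$ on $[\hat a_r,\hat a_{r-1}]$, or its value there if the interval is a point. Define

$$
X_{r,j}=f(\hat a_r)\|\Phi_j\bar z_j^r\|^2-f(\hat a_{r-1})\|\Phi_j\bar z_j^{r-1}\|^2-\bar f_r\|z_j^r\|^2.
$$

For a scalar standard Gaussian $g$ and $0\le s\le\hat a_{r-1}-\hat a_r$, direct integration gives

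$$
\begin{aligned}
\mathbb E\exp\big(\tfrac12f(\hat a_r)(y+\sqrt s\,g)^2\big)
&=\exp\Big(\tfrac12f(\hat a_r+s)y^2+\tfrac12\int_{\hat a_r}^{\hat a_r+s}f\Big)\\
&\le\exp\big(\tfrac12f(\hat a_{r-1})y^2+\tfrac12s\bar f_r\big).
\end{aligned} \tag{22}
$$

Fix a message and condition on the decoder's data. Block $j$ is unopened. The vectors $G_jz_j^r$ are independent over $r$, because their arguments lie in complexifications of orthogonal real subspaces.

After a common phase rotation of $z_j^r$ and $\bar z_j^{r-1}$, the real and imaginary parts of $z_j^r$ are orthogonal. By (19), we may apply (22) to each of the $2M$ real coordinates of $\sqrt{\lambda_{r-1}}\,G_j\bar z_j^r$. Thus $\exp(\lambda_{r-1}MX_{r,j}/2)$ has conditional mean at most 1 given the earlier increments.

Consequently $Q_{r,j}=\frac M2\sum_{h\le r}\lambda_{h-1}X_{h,j}$ satisfies $\mathbb Ee^{Q_{r,j}}\le1$. Attach the test $2^{-|D|}\exp\big(\sum_j(Q_{r,j})_+\big)$ to the end of round $r$. By (9),

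$$
\sum_{j\in D}(Q_{r,j})_+\le\mathrm{len}_r+|D|.
$$

Since $1/\lambda_r$ decreases, summation by parts expresses $\sum_{r\le r_*}X_{r,j}$ as a nonnegative combination of the $Q_{r,j}$. Write $\bar z=\bar z^{r_*}$ and $\hat a=\hat a_{r_*}$. Using (20), we obtain

$$
\sum_{j\in D}\Big(f(\hat a)\|\Phi_j\bar z_j\|^2-\sum_r\bar f_r\|z_j^r\|^2\Big)_+
\le(1+O(\epsilon))\Delta\Psi+O(\epsilon^3). \tag{23}
$$

Next put $q_r=q_-+\|\Pi_rU_Dx\|^2$. This is the squared norm of an orthogonal projection of $x$. By (12) for the earlier groups and by (16), the same projection sends $x_{B_r^c}$ to a vector of norm $O(\epsilon)$. Hence $\hat a_r\le1-q_r+O(\epsilon)$ for $r\ge0$, and therefore also for $r=-1$.

It follows that $\bar f_r$ is at most the average of $f(1-q)$ over $[q_{r-1},q_r]$, plus $O(\epsilon)$. Moreover, $\|y^r\|^2=q_r-q_{r-1}$. Flatness in the last round and (16) give $q_+-q_{r_*}=O(\epsilon^4)$. Therefore

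$$
\sum_r\bar f_r\|z^r\|^2\le\int_{q_-}^{q_+}\big(f(1-q)+O(\epsilon)\big)\,dq+O(\epsilon^2). \tag{24}
$$

**The remainder.** Query with $x^\circ=x$, $z=\bar z$ and $\bar t_j^2=4/\lambda_{-1}$. These inputs are admissible, since $\|\bar z\|\le1+O_\epsilon(\sqrt\eta)$ and $\bar t_j^2\ge\omega_j$. Also $\|\bar z_j\|\le\bar t_j$ by (19).

Inequality (23) remains true with $p_j$ in place of $\|\Phi_j\bar z_j\|$. For $\theta>0$, capping decreases each summand. For $\theta<0$, a capped summand vanishes, because $f(\hat a)\le\bar f_r<0$ and $\sum_r\|z_j^r\|^2\le\bar t_j^2$.

We have $R_j=U_jx_{B^c}+(U_jx_B-\bar z_j)$. Flatness and (16) give

$$
\|R_j\|\le\sqrt{2/\lambda_{r_*}}+\varrho_j,\qquad\|\varrho\|=O_\epsilon(\sqrt\eta).
$$

If the query is sent, (17) and (21) give $\sum_j\|E_j\|_F^2=O(\epsilon^4\lambda_{r_*}M\log(1/\epsilon))$. Its weights satisfy $w_j\le\bar t_j/\epsilon^2=O_\epsilon(\lambda_{r_*}^{-1/2})$. Thus

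$$
\mathcal E=O\big(\epsilon^2\sqrt{\log(1/\epsilon)}\big)+O_\epsilon(\sqrt\eta)=O(\epsilon^{3/2}).
$$

Lemma IV.5, (23) and (24) now prove (11). The two decreases of $\Psi$ occur in disjoint parts of the stage, so they add. The final length is at most $\lambda_{r_*}M\le\Lambda k_+M$, and flatness supplies the rest of (12).

### F. Conclusion and Tail Bound

Sum (11) over the $O(1/\epsilon)$ groups. The deleted blocks have weight at most $3\epsilon$, and the total decrease of $\Psi$ is at most $2SL/m$. Outside an event of probability $o(1)$, failure of the RIP therefore implies

$$
\pm\delta\le\log(1\pm\delta)+2SL/m+O(\sqrt\epsilon).
$$

But $\psi(-\delta)\ge\psi(\delta)$, and (2) says that $2SL/m\le2\psi(\delta)/(2+\kappa)$. The displayed inequality is impossible for small $\epsilon$. This contradicts the choice of the sequence and proves the theorem with success probability $1/2$.

Apply that statement with $\kappa/2$ and with $\delta'<\delta$ sufficiently close to $\delta$. The minimum and maximum of $\|\Phi Ux\|$ over sparse unit vectors then have medians in $[\sqrt{1-\delta'},\sqrt{1+\delta'}]$. By (7) and (G1), RIP-$(S,\delta)$ fails with probability at most $2\exp(-c'\max\{M,m/S\})$, where $c'$ depends only on $\delta,\kappa$.

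Finally, $m/S\ge L$ and $\log S\le\log(4JM)\le2M$. The failure probability is therefore at most $2\tilde N^{-c}$. ∎

## V. PROOF OF THEOREM III.3

We build a violating vector from $R$ pieces with disjoint supports, where $R$ is a large constant. Put $s=\lfloor S/R\rfloor$. Passing to subsequences, we may assume that

$$
2sL/\tilde M\to\beta^2\in(0,\infty],\qquad R\beta^2\ge\frac{2\psi(\delta)}{2-\kappa}. \tag{25}
$$

If $\beta=\infty$, take a unit vector $F\in\mathbb R^{\tilde M}$ whose blocks have equal norms. Then $\sqrt{\tilde M}\,(\Phi U)^TF$ is standard Gaussian. Its $s$ largest coordinates have norm $(1+o_P(1))\sqrt{2sL}$, so the RIP fails.

Assume now that $\beta<\infty$. Then $\tilde M\asymp SL$ and $N\ge\tilde N/\tilde M\to\infty$.

### A. Exposing the Blocks

Choose uniformly random disjoint sets $\mathcal P_1,\dots,\mathcal P_R$ of $\lfloor\tilde N/R\rfloor$ coordinates each. Fix deterministic unit vectors $b^k\in\mathbb R^k$, to be specified below, and unit vectors $u_{1,j}\in\mathbb R^M$. Step $k$ has three parts.

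1. Expose $G_j^Tu_{k,j}$. Its component orthogonal to the previously chosen $v_{1,j},\dots,v_{k-1,j}$ is a fresh Gaussian. Complete it with independent Gaussians to a standard vector $\gamma_{k,j}\in\mathbb R^N$. Put $g_k=\sum_jU_j^T\gamma_{k,j}$.

2. Select the $s$ coordinates in $\mathcal P_k$ where $\sum_{h\le k}b_h^kg_h$ is largest in absolute value. Let $x_k$ have the corresponding signs and magnitude $s^{-1/2}$ there, and vanish elsewhere.

3. Obtain $v_{k,j}$ from $U_jx_k$ by Gram–Schmidt, using a fixed rule in degenerate cases. Expose $G_jv_{k,j}$. Write its component orthogonal to $u_{1,j},\dots,u_{k,j}$ as $\chi_{k,j}u_{k+1,j}$, where $\chi_{k,j}\ge0$ and $u_{k+1,j}$ is a unit vector.

At every stage, the compression of $G_j$ to the unexposed left and right subspaces is conditionally standard Gaussian. Thus the $g_k$ are independent standard vectors, and the $\chi_{k,j}^2$ are independent chi-squared variables with $M-k$ degrees of freedom. Gaussian order statistics give

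$$
\langle g_h,x_k\rangle/\sqrt{\tilde M}\to\beta b_h^k\qquad(h\le k)
$$

in probability. Here we use that combinations of $g_1,\dots,g_k$ with coefficients orthogonal to $b^k$ are independent of $x_k$.

By symmetry, the $x_k$ have uniformly random disjoint supports and independent signs. The projection $U_j^TU_j$ has trace $N$ and squared Frobenius norm $N$. Separating its diagonal and off-diagonal entries gives

$$
\mathbb E\big(J\langle U_jx_k,U_jx_h\rangle-\mathbf 1_{h=k}\big)^2
\le\frac{J\max_i\|U_je_i\|^2}s+\frac4N=o(1),
$$

uniformly in $j$.

The triangular Gram–Schmidt factor $T$ of an $R\times R$ Gram matrix $\Sigma$ satisfies $\|T-\mathrm{Id}\|_F^2\le C_R\|\Sigma-\mathrm{Id}\|_F$. This follows from smoothness near the identity, and from $\|T\|_F^2=\operatorname{tr}\Sigma$ elsewhere. Hence

$$
\sum_j\|U_jx_k-J^{-1/2}v_{k,j}\|^2=o_P(1). \tag{26}
$$

By construction, $\langle u_{h,j},G_jv_{k,j}\rangle$ equals $\langle\gamma_{h,j},v_{k,j}\rangle$ for $h\le k$, equals $\chi_{k,j}$ for $h=k+1$, and vanishes for larger $h$.

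The $v_{k,j}$ are determined by $(x_1,\dots,x_R)$, which takes $e^{O(SL)}$ values. A chi-squared union bound therefore gives

$$
\sum_j\big(\langle\gamma_{h,j},v_{k,j}\rangle^2+\chi_{k,j}^2\big)=O_P(\tilde M)\qquad(h,k\le R).
$$

Let $F_h=J^{-1/2}(u_{h,j})_j$; these vectors are orthonormal. Each error vector in (26) lies in the span of $v_{1,j},\dots,v_{k,j}$. Cauchy–Schwarz now shows that, in probability,

$$
\big(\langle F_h,\Phi Ux_k\rangle\big)_{h\le R+1}\ \longrightarrow\ \mathbf a_k:=(\beta b^k,1,0,\dots,0). \tag{27}
$$

### B. Choosing the Coefficients

Set $b^1=1$ and $\mathbf y_1=\mathbf a_1$. Given $\mathbf y_k$, which is supported on the first $k+1$ coordinates, let $b^{k+1}=\mathbf y_k/\|\mathbf y_k\|$. Let $\mathbf y_{k+1}$ be a longest vector of the form $\alpha\mathbf y_k+\alpha'\mathbf a_{k+1}$ with $\alpha^2+\alpha'^2=1$.

Put $\tau_k=\|\mathbf y_k\|^2$. Then $\tau_{k+1}$ is the larger eigenvalue of

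$$
\begin{pmatrix}\tau_k&\beta\sqrt{\tau_k}\\ \beta\sqrt{\tau_k}&1+\beta^2\end{pmatrix},
$$

so $(\tau_{k+1}-\tau_k)(1-1/\tau_{k+1})=\beta^2$.

Suppose $\tau_R\le1+\delta$. Since $\tau_k\ge1$, every increment is then at most $\sqrt2\,\beta$. Comparing a Riemann sum with its integral gives

$$
(R-1)\beta^2\le\int_1^{1+\delta}(1-1/\tau)\,d\tau+\beta=\psi(\delta)+\beta.
$$

For $R$ large in terms of $\delta$ and $\kappa$, this contradicts (25). Thus $\tau_R>1+\delta$.

Write $\mathbf y_R=\sum_k\alpha_k\mathbf a_k$ with $\sum_k\alpha_k^2=1$. The vector $x=\sum_k\alpha_kx_k$ is an $S$-sparse unit vector, and (27) gives $\|\Phi Ux\|^2\ge\tau_R-o_P(1)$. ∎

## VI. SUMMARY AND FUTURE WORK

For fixed $\delta$, with $S=o(\tilde N)$ and $M/\log(2J)\to\infty$, a Gaussian DBD matrix satisfies the RIP in a $\nu$-spread basis with $(2+o(1))\nu SL/\psi(\delta)$ rows. When $S$ also grows, this is the exact threshold for the bases in Corollary III.4.

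The leading constant for $M=O(\log J)$ is not determined here. The argument also relies on independent Gaussian blocks. It would be interesting to know whether the same threshold holds for Rademacher entries, and what replaces it when one block is repeated along the diagonal.

## REFERENCES

[1] H. L. Yap, A. Eftekhari, M. B. Wakin, and C. J. Rozell, "The restricted isometry property for block diagonal matrices," in *Proc. CISS*, 2011.

[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] B. Bah and J. Tanner, "Bounds of restricted isometry constants in extreme asymptotics: formulae for Gaussian matrices," arXiv:1207.4883.

[4] Z. Dong, T. Jiang, T. Pham, and J. Yao, "Extreme principal minors of Wishart and deformed GOE matrices," arXiv:2608.13154.

[5] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

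[6] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[7] I. Y. Chun and B. Adcock, "Uniform recovery from subgaussian multi-sensor measurements," arXiv:1610.05758.

[8] N. Koep, A. Behboodi, and R. Mathar, "The restricted isometry property of block diagonal matrices for group-sparse signal recovery," arXiv:1901.06214.

[9] Y. Chen, G. Dai, and K. Ding, "The restricted isometry property of block diagonal matrices generated by $\varphi$-sub-Gaussian variables," arXiv:2411.08430.

[10] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[11] D. Saxton and A. Thomason, "Hypergraph containers," *Invent. Math.*, vol. 201, 2015.

[12] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

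[13] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[14] A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian," in *Proc. FOCS*, 2019.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[16] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[17] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.
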